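\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\widehat{\mathbb{P}}_n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ln}{\widehat L_n}
\newcommand{\LW}{\widehat L_n^{\mathrm W}}
\newcommand{\Rm}{\widehat R_m}
\newcommand{\xS}{\hat x^{\mathrm{SAA}}}
\newcommand{\xW}{\hat x^{\mathrm W}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{Scenario-based Regularization at the Kinks: A Sharp Threshold for Recovering the Wasserstein Robust Decision}}
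\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario-based regularized Sample Average Approximation (SBR-SAA) replaces Wasserstein Distributionally Robust Optimization (WDRO) of radius $\eps$ by a gradient penalty evaluated at $m$ of the $n$ data points. We ask how large $m$ must be for the two methods to make the same decision. For nondegenerate piecewise affine losses and randomly chosen scenarios, they agree to first order if and only if $m\eps\to\infty$. At the threshold, SBR-SAA returns the WDRO decision plus independent centered noise generated by Poisson hyperplanes. Below it, the expected regret is asymptotic to $\kappa\,\eps^{3/2}m^{-1/2}$, with $\kappa$ explicit. For $\eps\asymp n^{-1/2}$ the threshold is thus $m\asymp\sqrt n$, and fewer scenarios give regret of order $n^{-3/4}m^{-1/2}$, whereas SAA and WDRO both achieve $1/n$. On average over nearby cost vectors, the same order is a lower bound for every representative selection rule, including k-medoids. A linearized variant removes the obstruction and works whenever $m\to\infty$. We apply the results to the multi-product newsvendor and to mean-risk portfolio optimization.
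\end{abstract}

\section{Introduction}

Many decisions under uncertainty are modeled by the problem
\[
\min_{x\in\X}\ L(x),\qquad L(x):=\E_{\xi\sim\PP}[F(x,\xi)],
\]
where $\PP$ is known only through an independent sample $\hat\xi_1,\dots,\hat\xi_n$ with empirical distribution $\Pn$. Sample Average Approximation (SAA) minimizes the empirical loss $\Ln$. Wasserstein Distributionally Robust Optimization (WDRO) minimizes the largest expected loss over a $p$-Wasserstein ball of radius $\eps$ around $\Pn$ \citep{EK,BM,GK}. For small $\eps$, the robust objective is close to $\Ln$ plus $\eps$ times the $L^q(\Pn)$ norm of $\nabla_\xi F$, where $1/p+1/q=1$.

\citet{FJ} propose to evaluate this gradient only at scenarios $\zeta_1,\dots,\zeta_m$, with probability weights $r_j$. Their Scenario-Based Regularized SAA (SBR-SAA) is
\begin{equation}\label{eq:sbr}
\min_{x\in\X}\ \Ln(x)+\eps\Rm(x),\qquad
\Rm(x)=\Big(\sum_{j=1}^m r_j\|\nabla_\xi F(x,\zeta_j)\|_*^q\Big)^{1/q},
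\end{equation}
with $q=2$ or $q=1$. One of its purposes is to substitute for WDRO using a small subset of the data, selected by k-medoids. They prove consistency and a finite sample bound, but these results do not compare the decision with that of the WDRO problem being replaced. This leaves a natural question: \emph{how many scenarios does SBR-SAA need in order to make the WDRO decision?} Since WDRO moves the SAA decision by a distance of order $\eps$, the relevant accuracy is $o(\eps)$.

The law of large numbers suggests that any $m\to\infty$ should do. However, both applications in \citet{FJ} have piecewise affine losses, so $\Rm$ jumps whenever a scenario crosses a kink. The next example indicates informally why this matters.

\begin{example}[Motivating example: one product]
In the newsvendor problem with a high shortage penalty, $\Rm$ is a step function of the order quantity. It drops by about $1/m$ at each scenario. Ordering $t$ units more than SAA costs about $t^2$, and passing a scenario earns about $\eps/m$. The optimizer therefore moves to a scenario lying within $s=\sqrt{\eps/m}$ above the SAA decision. If $m\eps$ is small, such a scenario exists only with probability about $ms=\sqrt{m\eps}$. Usually the penalty does nothing, and occasionally it moves the decision by $s\gg\eps$. These rare moves cost about $ms^3=\eps^{3/2}m^{-1/2}\gg\eps^2$ in expectation.
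\end{example}

The closest earlier results use the full sample, $m=n$, and $\eps\asymp n^{-1/2}$. \citet[Corollary~1]{BMS} prove that the gradient-regularized and WDRO decisions differ by $o_p(n^{-1/2})$ for $p=2$ and twice differentiable losses. \citet{GCK} allow piecewise smooth losses and show, for $p\ge2$, that the objective values differ by $O_p(1/n)$. That error is as large as the entire gain from moving away from the SAA decision, so it does not identify the minimizers to accuracy $o(\eps)$. The first-order displacement of the WDRO decision is known under smoothness conditions \citep{BDOW,BS,LW}, and particular nonsmooth losses have been treated by special reformulations \citep{WLM,ZMW}. Coresets and clustering \citep{HHLD,WBVS} compress the robust problem itself and bound the change in its value.

Our methods are related to those for estimators with discontinuous criteria \citep{KP}, where compound Poisson limits are familiar from change-point models \citep{SBK}. Here the discontinuities occur in a penalty that has its own sample size and a vanishing weight, and rare events can dominate the regret.

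\subsection*{Contributions}

\begin{enumerate}
\item \textbf{A sharp threshold.} For random scenarios we find the limit law of the SBR-SAA decision in each of the regimes $m\eps\to\infty$, $m\eps\to\theta\in(0,\infty)$ and $m\eps\to0$. The first regime extends the equivalence of \citet{BMS} to piecewise affine losses, to all $p\in(1,\infty]$, and from $m=n$ to any $m\gg\sqrt n$.
\item \textbf{Exact regret.} We determine the leading term of the expected regret in all three regimes (Theorem~\ref{thm:main}).
\item \textbf{A lower bound for all representative rules.} Choosing the scenarios and weights more carefully does not avoid the order $\eps^{3/2}m^{-1/2}$ (Theorem~\ref{thm:lower}).
\item \textbf{A remedy.} Linearizing $\Rm$ over a wide window recovers the WDRO decision for any $m\to\infty$, using two SAA solves and no integer variables (Theorem~\ref{thm:lin}).
\end{enumerate}

Section~\ref{sec:back} collects the known results that we use. Section~\ref{sec:main} develops the theory, and Section~\ref{sec:app} treats the two applications. Longer proofs are in the appendices.

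\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the ground norm on $\R^d$, and $\|\cdot\|_*$ for its dual. Also $|u|_H^2=u^\top Hu$, $t_\pm=\max\{\pm t,0\}$, and $\Pn f$ is the sample mean of $f$. Constants $C$ do not depend on $n$ and may change between occurrences. Minimizers are arbitrary measurable selections.

\section{Background on Wasserstein DRO and Empirical Processes}\label{sec:back}

Fix $p\in(1,\infty]$ and its conjugate $q\in[1,\infty)$. We consider losses
\begin{equation}\label{eq:F}
F(x,\xi)=\max_{1\le l\le K}f_l(x,\xi),\qquad f_l(x,\xi)=\ip{a_l(x)}{\xi}+b_l(x),
\end{equation}
where $a_l$ and $b_l$ are affine in $x\in\R^k$. A piece is \emph{active} if it attains the maximum. Put $\gamma_l(x)=\|a_l(x)\|_*^q$. The WDRO objective $\LW(x)$ is the supremum of $\E_{\mathbb Q}F(x,\xi)$ over distributions $\mathbb Q$ on $\R^d$ with $W_p(\mathbb Q,\Pn)\le\eps$.

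\begin{theorem}[\citealp{BM,GK}]
For $p<\infty$,
\[
\LW(x)=\inf_{\lambda'\ge0}\Big\{\lambda'\eps^p+\Pn\sup_{z\in\R^d}\big[F(x,z)-\lambda'\|z-\xi\|^p\big]\Big\}.
\]
\end{theorem}

Maximizing each piece over $z$ and setting $\lambda'=\lambda/(p\eps^{p-1})$ gives
\begin{equation}\label{eq:dual}
\LW(x)=\inf_{\lambda>0}\Big\{\frac{\eps\lambda}{p}+\Pn\max_l\Big[f_l(x,\xi)+\frac{\eps\gamma_l(x)}{q\lambda^{q-1}}\Big]\Big\}.
\end{equation}
The formula also holds for $p=\infty$, where each observation moves by at most $\eps$ and $\lambda$ plays no role. Note that $\lambda/p+A/(q\lambda^{q-1})$ has minimum $A^{1/q}$, attained at $\lambda=A^{1/q}$.

We use four standard facts.
\begin{itemize}
\item[(F1)] For a suitably measurable VC-subgraph class with envelope $G$, and $r\ge2$, the $L^r$ norm of $\sup_f|(\Pn-\PP)f|$ is at most $Cn^{-1/2}\|G\|_{L^r(\PP)}$. The constant depends only on $r$ and the VC index \citep[Theorems~2.6.7 and~2.14.1]{VW}. We apply this to finite sums of fixed bounded functions multiplied by indicators of intersections of boundedly many half-spaces.
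\item[(F2)] Random convex functions that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets, in probability \citep{Po}.
\item[(F3)] If $X_{n,1},\dots,X_{n,m}$ are i.i.d., $m\to\infty$, and $m\Pr(X_{n,1}\in\cdot)$ converges vaguely to a Radon measure, then $\sum_j\delta_{X_{n,j}}$ converges in law to the Poisson process with that intensity \citep[Proposition~3.21]{Re}.
\item[(F4)] If $\nu_n\to\PP$ weakly and $\PP$ has a density, then $\nu_n(S)\to\PP(S)$ uniformly over convex Borel sets $S$ \citep{RR}.
\end{itemize}

\section{A Threshold for the Number of Scenarios}\label{sec:main}

\subsection{Formulation and Assumptions}

The following assumptions hold throughout.

\begin{assumption}\label{as:1}
The set $\X\subset\R^k$ is compact and convex, $F$ has the form \eqref{eq:F}, and $\PP$ has a continuous density $\varphi$ with compact support.
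\end{assumption}

\begin{assumption}\label{as:2}
The function $L$ has a minimizer $x^*$ in the interior of $\X$ and is strongly convex near $x^*$. The slopes $a_l(x^*)$ are nonzero and distinct, and each $\gamma_l$ is continuously differentiable near $x^*$. The set of $\xi$ at which three or more pieces are active at $x^*$ has $(d-1)$-dimensional Hausdorff measure zero.
\end{assumption}

\begin{assumption}
As $n\to\infty$, we have $m\to\infty$, $\eps\to0$ and $\liminf\sqrt n\,\eps>0$.
\end{assumption}

The last assumption includes both $\eps\asymp n^{-1/2}$ and the radius $\eps\asymp n^{-1/\max\{d,2\}}$ used in the guarantee of \citet{FJ}.

At a kink, \citet{FJ} use a subgradient of largest norm. The infimum in \eqref{eq:sbr} may then fail to be attained, which they handle with a small tolerance. We let $\Rm$ denote the lower semicontinuous envelope of their regularizer. It lies between the values obtained by resolving every tie in favor of the smallest, respectively the largest, active $\gamma_l$.

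Let $\hat x$, $\xS$ and $\xW$ be SBR-SAA, SAA and WDRO solutions. The regret of a decision is $\Reg(x)=L(x)-L(x^*)$. By \emph{random scenarios} we mean a uniformly chosen subset of $m\le n$ observations with equal weights. After relabeling, $\zeta_j=\hat\xi_j$. The population regularizer is $R(x)=(\E\|\nabla_\xi F(x,\xi)\|_*^q)^{1/q}$, and $R_*=R(x^*)>0$.

Our limits are described by a finite measure $\mu$ on the kinks. It lives on triples $(l,l',z)$ such that $l\ne l'$ are both active at $(x^*,z)$:
\[
\mu(l,l',dz)=\frac{\varphi(z)\,\mathcal H^{d-1}(dz)}{|a_l(x^*)-a_{l'}(x^*)|}.
\]
To each triple attach a normal vector and a jump,
\begin{equation}\label{eq:marks}
w=\nabla_x(f_{l'}-f_l)(x^*,z),\qquad J=\frac{\gamma_{l'}(x^*)-\gamma_l(x^*)}{qR_*^{q-1}}.
\end{equation}
Exchanging $l$ and $l'$ preserves $\mu$ and changes the signs of both $w$ and $J$. We call this the symmetry of $\mu$. Let $\ell=\ell(\xi)$ be the almost surely unique active piece at $x^*$, and define
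\[
H=\frac12\int ww^\top d\mu,\qquad g_0=\frac{\E\nabla\gamma_\ell(x^*)}{qR_*^{q-1}},\qquad g_1=\frac12\int Jw\,d\mu,\qquad g=g_0+g_1 .
\]
We will see that $H$ is the Hessian of $L$ and $g$ is the gradient of $R$ at $x^*$. The term $g_0$ comes from changes of slope within pieces, and $g_1$ from mass crossing the kinks. Finally, set
\[
\kappa=\frac{\sqrt2}{6}\int|J|^{3/2}\,(w^\top H^{-1}w)^{1/2}\,d\mu,\qquad
D_n=\Pn\nabla_xf_\ell,\qquad \Sigma=\operatorname{Cov}(\nabla_xf_\ell).
\]

\subsection{Preliminary Results}

Rank the values $f_l(x^*,\xi)$. Let $\ell'$ index the second largest, and let $T\le T'$ be the gaps from the largest to the second and third largest, with $T'=\infty$ if $K=2$. Applying \eqref{eq:marks} to $(\ell,\ell',\xi)$ defines bounded random variables $w$ and $J$. A subscript $j$ indicates evaluation at $\zeta_j$. The gradients $\nabla_xf_l$ are bounded on the support of $\PP$, so there is $C_0$ such that, on this support,
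\begin{equation}\label{eq:switch}
\begin{aligned}
T>C_0|x-x^*|&\ \Longrightarrow\ \text{only $\ell$ is active at $x$},\\
T'>C_0|x-x^*|&\ \Longrightarrow\ \text{only $\ell$ and $\ell'$ can be active at $x$}.
\end{aligned}
\end{equation}
Moreover, $(f_{\ell'}-f_\ell)(x,\xi)=\ip{w}{x-x^*}-T$.

\begin{lemma}[Mass near the kinks]\label{lem:mass}
\leavevmode
\begin{enumerate}
\item[(a)] $\PP(T\le t)\le Ct$ for all $t>0$, and $\PP(T'\le t)=o(t)$ as $t\downarrow0$.
\item[(b)] For $B>0$ and bounded continuous $\psi$, as $s\downarrow0$,
\[
s^{-1}\E\big[\psi(T/s,\ell,\ell',\xi)\one\{T\le Bs\}\big]\longrightarrow\int\!\!\int_0^B\psi\,dt\,d\mu .
\]
\item[(c)] Near $x^*$, the maps $\nabla L$, $R$ and $x\mapsto\PP(l\text{ is active at }x)$ are Lipschitz.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:prelim}. The next lemma serves for both SAA and WDRO.

\begin{lemma}[Quadratic expansion]\label{lem:quad}
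For $u\in\R^k$ and $y\in\R^K$, let
\[
\Lambda_s(u,y)=s^{-2}\Big(\max_l\big[f_l(x^*+su,\xi)+sy_l\big]-f_\ell(x^*+su,\xi)-sy_\ell\Big).
\]
If $s\to0$ and $ns\to\infty$, then $\E\Lambda_s$ and, in probability, $\Pn\Lambda_s$ converge uniformly on compact sets to $\frac14\int(\ip wu+y_{l'}-y_l)^2\,d\mu$.
\end{lemma}

\begin{proof}
Fix $(u,y)$. We have $0\le\Lambda_s\le Cs^{-1}\one\{T\le Cs\}$. Unless $T'\le Cs$, we also have $\Lambda_s=s^{-1}(\ip wu+y_{\ell'}-y_\ell-T/s)_+$. By Lemma~\ref{lem:mass}, the mean tends to $\frac12\int(\ip wu+y_{l'}-y_l)_+^2\,d\mu$. By symmetry, this is the stated limit. The variance of $\Pn\Lambda_s$ is at most $C/(ns)$. Since $\Lambda_s$ is convex in $(u,y)$, (F2) gives uniformity.
\end{proof}

Taking $y=0$ and using $\E\nabla_xf_\ell=\nabla L(x^*)=0$, we obtain
\begin{equation}\label{eq:growth}
\Reg(x^*+u)=\tfrac12|u|_H^2+o(|u|^2),\qquad C^{-1}|x-x^*|^2\le\Reg(x)\le C|x-x^*|^2\quad(x\in\X).
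\end{equation}
Here $H\succ0$ by strong convexity, and the inequalities extend to $\X$ by convexity and compactness.

To describe the jumps of $\Rm$, define
\begin{align*}
\chi^-(u;t,w,J)&=J_+\one\{\ip wu>t\}-J_-\one\{\ip wu\ge t\},\\
\chi^+(u;t,w,J)&=J_+\one\{\ip wu\ge t\}-J_-\one\{\ip wu>t\}.
\end{align*}
These are jointly lower and upper semicontinuous versions of $J\one\{\ip wu>t\}$. Put
\[
\theta_n=m\eps,\qquad \Pi_n^\pm(u)=\theta_n^{-1}\sum_{j=1}^m\chi^\pm(u;T_j/\eps,w_j,J_j).
\]

\begin{lemma}[Expansion of the regularizer]\label{lem:reg}
The function $R$ is differentiable at $x^*$, with gradient $g$. For random scenarios, uniformly for $u$ in compact sets, $\E\Pi_n^\pm(u)\to\ip{g_1}u$ and
\[
\Pi_n^-(u)-o_p(1)\le\frac{\Rm(x^*+\eps u)-\Rm(x^*)}{\eps}-\ip{g_0}u\le\Pi_n^+(u)+o_p(1).
\]
\end{lemma}

Let $\partial(x,\xi)=\nabla_xf_l$ for the least index $l$ active at $(x,\xi)$, and let $Y_n=\sup_{x\in\X}|(\Pn-\PP)\partial(x,\cdot)|$. Fact (F1) and integration along segments give
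\begin{equation}\label{eq:Y}
\E Y_n^4\le Cn^{-2},\qquad \Ln-L\ \text{ is $Y_n$-Lipschitz on }\X .
\end{equation}
In particular, $|\xS-x^*|\le CY_n$.

\begin{lemma}[Localization]\label{lem:loc}
For random scenarios, let $s=\sqrt{\eps/m}$ and $N(t)=\#\{j\le m:T_j\le t\}$. For any sufficiently large constant $C_1$, the integer $I=\max\{i\ge0:N(C_1s\sqrt i)\ge i\}$ satisfies
\[
|\hat x-x^*|\le C\big(Y_n+\eps+s\sqrt I\big),\qquad \Pr(I=i)\le(C\theta_n/i)^{i/2}\quad(i\ge1).
\]
Consequently $(\hat x-x^*)/\eps$ is tight, and it is bounded in $L^4$ if $\liminf\theta_n>0$. The sequence $(\xW-x^*)/\eps$ is bounded in $L^4$.
\end{lemma}

For $0<\theta<\infty$, take a Poisson process with intensity $\theta\,dt\otimes\mu$ on $t>0$, with points $(t_i,w_i,J_i)$. Set
\[
M_\theta(u)=\theta^{-1}\sum_i\chi^-(u;t_i,w_i,J_i)-\ip{g_1}u .
\]

\begin{lemma}[The Poisson limit]\label{lem:poisson}
Almost surely, $\frac12|u|_H^2+M_\theta(u)$ has a unique minimizer $Z_\theta$. It is square integrable and $\E Z_\theta=0$. If $g_1\ne0$, then $Z_\theta\ne0$ almost surely. For each $a\in\R^k$, the minimizer of $\frac12|u-a|_H^2+M_\theta(u)$ is almost surely unique and has the law of $a+Z_\theta$, and the minimum equals the infimum over rational $u$.
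\end{lemma}

\noindent Lemmas~\ref{lem:reg}--\ref{lem:poisson} are proved in Appendix~\ref{app:prelim}.

\subsection{Expansion of the Wasserstein Robust Decision}

We first identify the target. The displacement has the form known for smooth losses, but it includes the kink term $g_1$.

\begin{theorem}\label{thm:W}
We have $\xS=x^*-H^{-1}D_n+o_p(\eps)$ and $\xW=\xS-\eps H^{-1}g+o_p(\eps)$. Moreover,
\[
\E\,\Reg(\xW)=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2n}+\frac{\eps^2}2\,g^\top H^{-1}g+o(\eps^2).
\]
\end{theorem}

\begin{proof}
Let $x=x^*+\eps u$. All remainders below are uniform for $u$ in a compact set. Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:Ln}
\eps^{-2}\big(\Ln(x)-\Ln(x^*)\big)=\tfrac12|u|_H^2+\ip{D_n/\eps}u+o_p(1).
\end{equation}
Put $A_n(x)=\Pn\gamma_\ell(x)$, where $\ell$ is still the active piece at $x^*$, and put $y_l=\gamma_l(x)/(q\lambda^{q-1})$. Then \eqref{eq:dual} reads
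\[
\LW(x)=\Ln(x^*)+\eps\ip{D_n}u+\eps\inf_{\lambda>0}\Big\{\frac\lambda p+\frac{A_n(x)}{q\lambda^{q-1}}+\eps\,\Pn\Lambda_\eps(u,y)\Big\}.
\]
At $\lambda=A_n(x)^{1/q}$, the expression in braces is $A_n(x)^{1/q}+O_p(\eps)$. Since $\Lambda_\eps\ge0$ and $A_n(x)\to R_*^q$, the infimum can be restricted to $\lambda=R_*+o_p(1)$. For these values, $y_{l'}-y_l=J+o_p(1)$. By Lemma~\ref{lem:quad}, the infimum is therefore
\[
A_n(x)^{1/q}+\frac\eps4\int(\ip wu+J)^2d\mu+o_p(\eps).
\]
Now $A_n(x)^{1/q}-A_n(x^*)^{1/q}=\eps\ip{g_0}u+o_p(\eps)$. Expanding the square yields
\[
\eps^{-2}\big(\LW(x)-\LW(x^*)\big)=\tfrac12|u|_H^2+\ip{D_n/\eps+g}u+o_p(1).
\]
The vectors $D_n/\eps$ and the rescaled minimizers are tight. Each rescaled minimizer is thus within $o_p(1)$ of the minimizer of its approximating quadratic. The regret formula follows from \eqref{eq:growth}, the $L^4$ bound in Lemma~\ref{lem:loc}, and $\E D_n=0$.
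\end{proof}

\subsection{Guarantees and Limits of SBR-SAA}

\subsubsection{Random Scenarios}

\begin{theorem}[Three regimes]\label{thm:main}
Use random scenarios, and suppose that $m\eps\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\theta=\infty$, then $\hat x=\xW+o_p(\eps)$ and $\E\,\Reg(\hat x)=\E\,\Reg(\xW)+o(\eps^2)$.
\item[(ii)] If $0<\theta<\infty$, then $(\hat x-\xW)/\eps$ converges in law to $Z_\theta$ and is asymptotically independent of $(\xW-x^*)/\eps$. Moreover,
\[
\E\,\Reg(\hat x)=\E\,\Reg(\xW)+\tfrac12\eps^2\,\E|Z_\theta|_H^2+o(\eps^2).
\]
\item[(iii)] If $\theta=0$, then $\hat x=\xS-\eps H^{-1}g_0+o_p(\eps)$, and
\[
\E\,\Reg(\hat x)=(\kappa+o(1))\,\eps^{3/2}m^{-1/2}.
\]
If the slopes $a_l$ do not depend on $x$, then $\hat x$ is exactly an SAA solution with probability tending to one.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}.

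\begin{corollary}[Sharp threshold]\label{cor}
Suppose $g_1\ne0$ and use random scenarios. Then $\hat x-\xW=o_p(\eps)$ if and only if $m\eps\to\infty$. Also, $\E\,\Reg(\hat x)=O(\eps^2)$ if and only if $\liminf m\eps>0$.
\end{corollary}

\begin{proof}
Pass to subsequences on which $m\eps$ converges in $[0,\infty]$. The limit of $(\hat x-\xW)/\eps$ is $0$ in case (i), $Z_\theta\ne0$ in case (ii), and $H^{-1}g_1\ne0$ in case (iii). For the second claim, $g_1\ne0$ implies $\kappa>0$, and $\eps^{3/2}m^{-1/2}=\eps^2/\sqrt{m\eps}$.
\end{proof}

Below the threshold, SBR-SAA therefore fails in two ways. On a typical sample it misses the part of the robust correction that comes from the kinks. In expectation, its regret exceeds that of both SAA and WDRO by a factor tending to infinity.

\subsubsection{Arbitrary Representative Scenarios}

Call a data-dependent choice $\nu_n=\sum_{j\le m}r_j\delta_{\zeta_j}$ \emph{representative} if $W_1(\nu_n,\PP)\to0$ in probability. The scenarios need not be observations. Exact k-medoids with $W_1$-optimal weights is representative, since covering the support by $m$ cubes gives $W_1(\nu_n,\Pn)=O(m^{-1/d})$.

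For $x$ in a small neighborhood $\mathcal U$ of $x^*$, the set of $\xi$ where a given piece alone is active is convex, and ties lie on finitely many hyperplanes. By (F4), every representative rule therefore satisfies
\begin{equation}\label{eq:unif}
\sup_{x\in\mathcal U}|\Rm(x)-R(x)|=o_p(1).
\end{equation}

A rule could be tailored to one instance by keeping its scenarios away from the kinks at $x^*$. We therefore perturb the loss to $F(x,\xi)+\ip cx$ and use the same scenarios for all $c$, as any rule that sees only the data must do. Let $\hat x(c)$ and $\Reg_c$ be the SBR-SAA solution and the regret for this loss.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $g_1\ne0$. There are $\delta,\kappa'>0$, depending only on the problem, with the following property. For every representative rule with $m\eps\to0$, with probability tending to one,
\[
\frac1{(2\delta)^k}\int_{[-\delta,\delta]^k}\Reg_c(\hat x(c))\,dc\ \ge\ \kappa'\,\eps^{3/2}m^{-1/2}.
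\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. An envelope identity forces SBR-SAA to make the robust correction on average over $c$. It can make the kink part of that correction only by landing on one of $O(m)$ hyperplanes, so it must make rare, long moves. For comparison, \eqref{eq:Y} shows that the same average is $O_p(1/n)$ for SAA.

\subsubsection{A Linearized Variant}

By \eqref{eq:unif}, few scenarios already describe $R$ well. The difficulty is that the optimizer exploits the individual jumps of $\Rm$. Finite differences with a wide step hide these jumps, a device known for nonsmooth estimation criteria \citep{HMN}. Define
\[
\hat g_i=\frac{\Rm(\xS+he_i)-\Rm(\xS-he_i)}{2h},\qquad
\hat x^{\mathrm{lin}}\in\operatorname*{argmin}_{x\in\X}\ \Ln(x)+\eps\ip{\hat g}x .
\]
This requires two SAA solves and $2k$ evaluations of $\Rm$.

\begin{theorem}\label{thm:lin}
For every representative rule, $\hat x^{\mathrm{lin}}=\xW+o_p(\eps)$ provided $h\to0$ sufficiently slowly. For random scenarios it suffices that $h\to0$ and $h\sqrt m\to\infty$, and then also $\E\,\Reg(\hat x^{\mathrm{lin}})=\E\,\Reg(\xW)+o(\eps^2)$.
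\end{theorem}

\begin{proof}
Choose $h\to0$ so that $h\sqrt n\to\infty$ and the supremum in \eqref{eq:unif} is $o_p(h)$. Since $\xS-x^*=o_p(h)$ and $\nabla R(x^*)=g$, we get $\hat g\to g$ in probability. By \eqref{eq:growth} and \eqref{eq:Y}, $|\hat x^{\mathrm{lin}}-x^*|\le C(Y_n+\eps|\hat g|)$. Expansion \eqref{eq:Ln} now gives $\hat x^{\mathrm{lin}}=x^*-H^{-1}(D_n+\eps g)+o_p(\eps)$, as required.

For random scenarios, (F1) bounds the $L^4$ norm of the supremum in \eqref{eq:unif} by $Cm^{-1/2}=o(h)$. The function $R$ is Lipschitz on $\mathcal U$. The evaluation points leave $\mathcal U$ with probability $O(n^{-2})$, and always $|\hat g|\le C/h=o(\sqrt n)$. Hence $\hat g$ and $(\hat x^{\mathrm{lin}}-x^*)/\eps$ are bounded in $L^4$, which gives the regret statement.
\end{proof}

\section{Applications}\label{sec:app}

We specialize the results to the two models of \citet{FJ}, with the Euclidean ground norm. The conclusions are asymptotic and assume compact support. They do not address the small-sample experiments in that paper or its use of adverse scenarios.

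\subsection{Multi-Product Newsvendor Problem}

Let $c_i$ and $v_i>0$ be the procurement cost and selling price net of salvage value, and let $b_i>0$ be the shortage penalty. Then
\[
F(x,\xi)=\ip cx+\sum_{i=1}^d\max\{-v_i\xi_i,\ b_i\xi_i-(b_i+v_i)x_i\}.
\]
Suppose that Assumption~\ref{as:1} holds, that $x^*$ is interior, and that the marginal density $\varphi_i$ of $\xi_i$ at $x_i^*$ is positive for each $i$. The $2^d$ slopes are distinct and nonzero. Three pieces are active only if $\xi_i=x_i^*$ for two indices. So Assumption~\ref{as:2} holds.

Take $q=2$ and put $J_i=(b_i^2-v_i^2)/(2R_*)$. The measure $\mu$ gives mass $\varphi_i/(b_i+v_i)$ to each of the marks $(w,J)=\pm((b_i+v_i)e_i,-J_i)$. Hence
\[
H=\operatorname{diag}\big((b_i+v_i)\varphi_i\big),\quad g_0=0,\quad (g_1)_i=-\varphi_iJ_i,\quad
\kappa=\frac{\sqrt2}3\sum_{i=1}^d|J_i|^{3/2}\sqrt{\frac{\varphi_i}{b_i+v_i}} .
\]
To first order, WDRO changes the $i$th SAA order by $\eps(b_i-v_i)/(2R_*)$. Suppose that $b\ne v$ and $\eps=n^{-1/2}$. With random scenarios, SBR-SAA reproduces this change exactly when $m\gg\sqrt n$. When $m\ll\sqrt n$, it returns an SAA order with probability tending to one, yet its expected regret is asymptotic to $\kappa n^{-3/4}m^{-1/2}$. Theorem~\ref{thm:lower} gives the same order as a lower bound for k-medoids, on average over procurement costs.

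\subsection{Mean-Risk Portfolio Optimization}

For weights $\omega$ in the simplex and a threshold $\tau$, the mean-CVaR loss with risk aversion $\rho>0$ and level $\alpha$ is the maximum of
\[
f_1=-\ip\omega\xi+\rho\tau\qquad\text{and}\qquad f_2=f_1-\frac\rho\alpha\big(\ip\omega\xi+\tau\big).
\]
Eliminate one weight and restrict $\tau$ to a large compact interval. Suppose that Assumption~\ref{as:1} holds and that $L$ is strongly convex near an interior optimum. The slopes are $-\omega$ and $-(1+\rho/\alpha)\omega$, so the rest of Assumption~\ref{as:2} is automatic.

For $(l,l')=(1,2)$, the jump $J$ is positive and the $\tau$-coordinate of $w$ is $-\rho/\alpha$. Since $H\succ0$ forces $\mu\ne0$, we obtain $g_1\ne0$. Corollary~\ref{cor} and Theorem~\ref{thm:lower} therefore apply to the decision $(\omega,\tau)$. They cover quadratic aggregation, compared with $2$-WDRO, and linear aggregation, compared with $\infty$-WDRO.

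\appendix

\section{Proofs of the preliminary results}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:mass}}

The event $\{T\le t\}$ lies in the union of the slabs $\{|f_l-f_{l'}|(x^*,\xi)\le t\}$. The slopes are distinct and $\varphi$ is bounded with compact support, so each slab has probability at most $Ct$. This bound and \eqref{eq:switch} hold uniformly when $x^*$ is replaced by a nearby point. Thus the active pieces at two points $x,x'$ near $x^*$ differ with probability at most $C|x-x'|$, which gives (c).

For (b), fix $l\ne l'$. Let $a=a_l(x^*)-a_{l'}(x^*)$, and let $S$ be the hyperplane on which $f_l(x^*,\cdot)=f_{l'}(x^*,\cdot)$. For $z\in S$ put $z_t=z+ta/|a|^2$, so that $(f_l-f_{l'})(x^*,z_t)=t$. The contribution of $(l,l')$ to the left side of (b) is
\[
\frac1{|a|}\int_0^B\!\!\int_S\psi(t,l,l',z_{st})\,\one\{(\ell,\ell')(z_{st})=(l,l')\}\,\varphi(z_{st})\,\mathcal H^{d-1}(dz)\,dt .
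\]
By Assumption~\ref{as:2}, for almost every $z\in S$, either some other piece strictly exceeds $f_l=f_{l'}$, or all other pieces are strictly smaller. In the first case the indicator is eventually $0$. In the second it is eventually $1$, and $T'(z_{st})$ stays away from zero. Dominated convergence proves (b). Repeating the argument with $\psi=1$, $B=1$ and the extra factor $\one\{T'\le s\}$ gives $\PP(T'\le s)=o(s)$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Let $x=x^*+\eps u$ with $u$ bounded, and let $A_m(x)=m^{-1}\sum_j\gamma_{\ell_j}(x)$. Almost surely $\Rm(x^*)^q=A_m(x^*)$. By the law of large numbers,
\[
A_m(x^*)=R_*^q+o_p(1),\qquad A_m(x)-A_m(x^*)=\eps qR_*^{q-1}\ip{g_0}u+o_p(\eps).
\]
Bound $m(\Rm(x)^q-A_m(x))$ from both sides by resolving the ties scenario by scenario. By \eqref{eq:switch}, a scenario with $T_j>C\eps$ contributes zero. A scenario with $T_j\le C\eps<T_j'$ contributes between $qR_*^{q-1}\chi^--C\eps$ and $qR_*^{q-1}\chi^++C\eps$. Any other scenario contributes $O(1)$.

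By Lemma~\ref{lem:mass}(a) and Markov's inequality, the last two groups have sizes $O_p(\theta_n)$ and $o_p(\theta_n)$. In particular, $\Rm(x)^q-\Rm(x^*)^q=O_p(\eps)$. Dividing by $\eps$ and linearizing the $q$th root at $R_*^q$ gives the two inequalities.

Let $u_n\to u$. The measure $dt\otimes\mu$ gives no mass to $\{t=\ip wu\}$. Lemma~\ref{lem:mass}(b) and symmetry therefore give
\[
\E\Pi_n^\pm(u_n)\longrightarrow\int J\ip wu_+\,d\mu=\ip{g_1}u .
\]
This proves uniform convergence on compact sets. The same decomposition, with $\PP$ in place of the scenario measure, gives $R(x^*+\eps u)-R_*=\eps\ip gu+o(\eps)$ uniformly for bounded $u$, as $\eps\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}

Let $\Delta=|\hat x-x^*|$. The $\gamma_l$ are bounded and Lipschitz on $\X$, so \eqref{eq:switch} gives
\[
\Rm(x^*)^q-\Rm(\hat x)^q\le C\Delta+CN(C_0\Delta)/m .
\]
The same bound holds without the powers, because $\Rm(x^*)\ge\min_l\|a_l(x^*)\|_*>0$ and $a-b\le(a^q-b^q)_+/a^{q-1}$ for $a>0$, $b\ge0$. Optimality of $\hat x$, \eqref{eq:growth} and \eqref{eq:Y} now yield
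\begin{equation}\label{eq:basic}
\Delta^2\le C'(Y_n+\eps)\Delta+C's^2N(C_0\Delta).
\end{equation}
If $\Delta>2C'(Y_n+\eps)$, then $i=N(C_0\Delta)$ satisfies $\Delta\le s\sqrt{2C'i}$. For $C_1\ge C_0\sqrt{2C'}$, this implies $N(C_1s\sqrt i)\ge i$, and hence $i\le I$. This proves the bound on $\Delta$. Since $ms=\sqrt{\theta_n}$, Lemma~\ref{lem:mass}(a) gives
\[
\Pr(I=i)\le\binom mi(Cs\sqrt i)^i\le(eCms/\sqrt i)^i=(e^2C^2\theta_n/i)^{i/2}.
\]
If $\theta_n\to0$, then $I=0$ with probability tending to one. If $\theta_n$ is bounded below, then $\E I^2\le C\theta_n^2$, and $s^2\theta_n=\eps^2$ gives the $L^4$ bound. Tightness in general follows by passing to subsequences.

For WDRO, take $m=n$ in the notation above. Choosing active pieces in \eqref{eq:dual} gives $\LW\ge\Ln+\eps\widehat R_n$ everywhere. Choosing $\lambda=\widehat R_n(x^*)$ gives
\[
\LW(x^*)\le\Ln(x^*)+\eps\widehat R_n(x^*)+C(\eps/n)N(C\eps).
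\]
Thus $\Delta=|\xW-x^*|$ either is at most $\eps$ or satisfies \eqref{eq:basic} with larger constants. Since $n\eps\to\infty$, the preceding $L^4$ bound applies. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}

Write $M=M_\theta$. The argument uses translation invariance, as in the study of Brownian motion with parabolic drift \citep{Gr}.

\emph{Existence.} Let $S(t)$ count the points with $t_i\le t$, and let $Y=1+\sup_{t\ge1}S(t)/t$. Summing the variances of $S(2^j)/2^j$ shows that $\E Y^2<\infty$. The marks are bounded, so $|M(u)|\le CY(1+|u|)$. Also, $M$ is lower semicontinuous. Hence
\[
\Phi(a)=\min_u\big\{\tfrac12|u-a|_H^2+M(u)\big\}
\]
is attained and integrable, and its minimizers have norm at most $C(Y+|a|)$.

\emph{Rational points.} Almost surely, any of the hyperplanes $\{\ip{w_i}u=t_i\}$ that share a point have linearly independent normals. Indeed, a linear relation among the $w_i$ would force the same relation among the $t_i$, which has probability zero. So every choice of sides of the hyperplanes through a point $u$ is realized by an open cell adjacent to $u$. Choosing the side with the smaller value for each hyperplane gives rational $u_j\to u$ with $M(u_j)\to M(u)$.

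\emph{Stationary increments.} Multiply each point $(t_i,w_i,J_i)$ by an independent fair sign. By symmetry of $\mu$, the signed points form a Poisson process with intensity $\frac\theta2\,dt\otimes\mu$ on $t\in\R$. Each original summand equals $\chi^-(u)-\chi^-(0)$ evaluated at the signed point. Translating $u$ by $a$ replaces $t$ by $t-\ip wa$, which preserves this intensity. Therefore $M(a+\cdot)-M(a)$ has the law of $M$. Moreover, $\E M(a)=\int J\ip wa_+\,d\mu-\ip{g_1}a=0$.

\emph{Uniqueness.} The function $\Phi(a)-\frac12|a|_H^2$ is concave, and each minimizer $u$ provides a supergradient $-Hu$. So the minimizer is unique for Lebesgue almost every $a$. By stationarity, the probability of uniqueness does not depend on $a$. By Fubini's theorem, it equals one. Stationarity also shows that the minimizer has the law of $a+Z_\theta$.

\emph{The mean.} Since $\Phi(a)-M(a)$ has the law of $\Phi(0)$, we have $\E\Phi(a)=\E\Phi(0)$. Using $Z_\theta$ as a competitor gives
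\[
\Phi(a)\le\Phi(0)-\ip{HZ_\theta}a+\tfrac12|a|_H^2 .
\]
Taking expectations with $a=\E Z_\theta$ yields $\E Z_\theta=0$. Finally, almost surely $M(u)=-\ip{g_1}u$ near $0$. So $0$ is not a minimizer when $g_1\ne0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\hat u_n=(\hat x-x^*)/\eps$, which is tight by Lemma~\ref{lem:loc}. Evaluate the SBR-SAA objective at $x^*+\eps u$, subtract its value at $x^*$, and divide by $\eps^2$. By \eqref{eq:Ln} and Lemma~\ref{lem:reg}, the result lies between $Q_n^-(u)-o_p(1)$ and $Q_n^+(u)+o_p(1)$, uniformly on compact sets, where
\[
Q_n^\pm(u)=\tfrac12|u|_H^2+\ip{D_n/\eps+g_0}u+\Pi_n^\pm(u).
\]

\medskip\noindent\textbf{Step 1: The limit for $\theta=\infty$.}
For bounded $u$, the summands of $\Pi_n^\pm$ have envelope $C\one\{T\le C\eps\}$, whose $L^2$ norm is $O(\sqrt\eps)$. They are built from indicators of half-spaces in $(T,w)$. By (F1), $\Pi_n^\pm-\E\Pi_n^\pm=O_p(\theta_n^{-1/2})$ uniformly on compact sets. Thus $\hat u_n=-H^{-1}(D_n/\eps+g)+o_p(1)$, and Theorem~\ref{thm:W} gives $\hat x=\xW+o_p(\eps)$.

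\medskip\noindent\textbf{Step 2: The limit for $\theta=0$.}
For each fixed $B$, with probability tending to one no scenario has $T_j\le B\eps$. Hence $\Pi_n^\pm$ vanishes on any given compact set with probability tending to one, and $\hat u_n=-H^{-1}(D_n/\eps+g_0)+o_p(1)$. If the slopes are constant, then $\Rm$ is constant near $\hat x$ with probability tending to one. On that event $\hat x$ is a local, hence global, minimizer of $\Ln$.

\medskip\noindent\textbf{Step 3: The limit for $0<\theta<\infty$.}
By Lemma~\ref{lem:mass}(b) and (F3), the point process $\mathcal N_n$ of the triples $(T_j/\eps,w_j,J_j)$ converges to the Poisson process $\mathcal N$ defining $M_\theta$. The scenarios contribute $O_p(\sqrt m/n)=o_p(\eps)$ to $D_n$. So every subsequence has a further subsequence along which $(\hat u_n,D_n/\eps,\mathcal N_n)$ converges in law to some $(\hat u,D,\mathcal N)$, with $D$ independent of $\mathcal N$.

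Let $Q^\pm$ be the functions $Q_n^\pm$ formed from $(D,\mathcal N,\theta)$. For fixed $u$, optimality gives $Q_n^-(\hat u_n)-Q_n^+(u)\le o_p(1)$. The left side is jointly lower semicontinuous in $(\hat u_n,D_n/\eps,\mathcal N_n,\theta_n)$, since locally only finitely many points contribute. By the portmanteau theorem, almost surely $Q^-(\hat u)\le Q^+(u)=Q^-(u)$ for all rational $u$.

Up to a constant, $Q^-(u)=\frac12|u-U|_H^2+M_\theta(u)$, where $U=-H^{-1}(D+g)$ is the limit of $(\xW-x^*)/\eps$. Apply Lemma~\ref{lem:poisson} conditionally on $U$. It shows that $\hat u$ is the unique minimizer of $Q^-$, and that $\hat u-U$ is independent of $U$ with the law of $Z_\theta$.

The regret formulas in (i) and (ii) now follow from \eqref{eq:growth} and the $L^4$ bounds. In (ii), the cross term vanishes by independence and $\E Z_\theta=0$.

\medskip\noindent\textbf{Step 4: Reduction of the regret to one scenario when $\theta=0$.}
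Use $s$, $N$ and $I$ from Lemma~\ref{lem:loc}. Now $\eps/s=ms=\sqrt{\theta_n}\to0$. Put $\sigma=(w^\top H^{-1}w)^{1/2}$, and choose $C_1$ larger than the supremum of $\sigma\sqrt{2|J|}$. The lemma and \eqref{eq:growth} give a constant $B\ge\sup|J|$ such that
\[
\Reg(\hat x)\le B(Y_n+\eps)^2+Bs^2I,\qquad \E[I\one\{I\ge2\}]=O(\theta_n).
\]
By the definition of $I$, we have $N(C_1s)\le I$, with equality when $I\le1$. Let $\bar\Reg=\min\{\Reg(\hat x)/s^2,B\}$. Considering $I=0$, $I=1$ and $I\ge2$ separately,
\[
\big|\Reg(\hat x)-s^2\bar\Reg\,N(C_1s)\big|\le B(Y_n+\eps)^2+Bs^2I\one\{I\ge2\}.
\]
The right side has mean $O(\eps^2)$. With $G_j=\{T_j\le C_1s\}$, it follows that
\begin{equation}\label{eq:palm}
\E\,\Reg(\hat x)=s^2\sum_{j=1}^m\Pr(G_j)\,\E[\bar\Reg\mid G_j]+O(\eps^2).
\end{equation}
By Lemma~\ref{lem:mass}(b), $\Pr(G_j)\sim C_1s|\mu|$, where $|\mu|>0$ is the total mass of $\mu$.

\medskip\noindent\textbf{Step 5: The conditional limit.}
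Condition on $G_j$, for an arbitrary sequence of indices $j$. By exchangeability,
\[
\Pr(I\ge2\mid G_j)=\frac{\E[N(C_1s)\one\{I\ge2\}]}{m\Pr(G_j)}=O(\sqrt{\theta_n}).
\]
The other observations remain i.i.d., and replacing one observation changes $Y_n$ and $D_n$ by $O(1/n)$. Thus $Y_n$ and $D_n$ are $o_p(s)$, and $(\hat x-x^*)/s$ is tight. The same replacement changes $\Pn\Lambda_s$ by $O(1/(ns))=o(1)$, so Lemma~\ref{lem:quad} remains valid at scale $s$.

For each fixed $C$, Lemma~\ref{lem:mass}(a) shows that, with conditional probability tending to one, $T_j'>Cs$ and every other scenario has $T>Cs$. We can therefore use the decomposition in the proof of Lemma~\ref{lem:reg} at scale $s$, with a single switching scenario. Divide the objective by $s^2=\eps/m$. The term $A_m$ contributes $O(ms)=o(1)$. So, uniformly for bounded $u$, the centered objective at $x^*+su$ lies, up to $o_p(1)$, between the two functions
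\[
\tfrac12|u|_H^2+\chi^\pm(u;T_j/s,w_j,J_j).
\]
By Lemma~\ref{lem:mass}(b), $(T_j/s,w_j,J_j)$ converges in law to $(t,w,J)$, distributed according to $dt\otimes\mu/(C_1|\mu|)$ on $0<t<C_1$.

The least value of $\frac12|u|_H^2$ on $\{\ip wu\ge t\}$ is $t^2/(2\sigma^2)$. Hence $\frac12|u|_H^2+\chi^-(u;t,w,J)$ almost surely has a unique minimizer. It is $tH^{-1}w/\sigma^2$ if $J<0$ and $t<\sigma\sqrt{2|J|}$, and it is $0$ otherwise. The semicontinuity argument of Step~3 shows that $(\hat x-x^*)/s$ converges in law to this minimizer. Since $\bar\Reg$ is bounded, \eqref{eq:growth} gives, uniformly in $j$,
\[
\frac{\Pr(G_j)}s\,\E[\bar\Reg\mid G_j]\longrightarrow\int_{\{J<0\}}\int_0^{\sigma\sqrt{2|J|}}\frac{t^2}{2\sigma^2}\,dt\,d\mu=\frac{\sqrt2}3\int_{\{J<0\}}|J|^{3/2}\sigma\,d\mu=\kappa .
\]
The last equality uses symmetry. By \eqref{eq:palm}, $\E\,\Reg(\hat x)=(\kappa+o(1))ms^3+O(\eps^2)$. Finally, $ms^3=\eps^{3/2}m^{-1/2}$ and $\eps^2=o(ms^3)$. \qed

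\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathcal Q=[-\delta,\delta]^k$, and let $\avg$ denote the average over $c\in\mathcal Q$. Put $a_*=\max_i|(H^{-1}g_1)_i|>0$. We fix a small $\eta>0$, and then a small $\delta$ depending on $\eta$. The constants $C$ below depend on neither. All estimates hold with probability tending to one.

Let $x(c)$ minimize $L+\ip c\cdot$. By strong convexity and \eqref{eq:growth}, for small $c$,
\begin{equation}\label{eq:xc}
x(c)=x^*-H^{-1}c+o(|c|),\qquad \Reg_c(x)\ge C^{-1}|x-x(c)|^2\quad(x\in\X).
\end{equation}
Consider the convex reference problem
\[
V_0(c)=\min_{x\in\X}\big\{\Ln(x)+\ip cx+\eps R_*+\eps\ip{g_0}{x-x^*}\big\},
\]
and let $y(c)$ be any minimizer. The SBR-SAA objective is this objective plus $\eps\psi$, where $\psi(x)=\Rm(x)-R_*-\ip{g_0}{x-x^*}$. Let $V(c)$ be its optimal value. The functions $V$ and $V_0$ are concave and Lipschitz, with supergradients $\hat x(c)$ and $y(c)$. By \eqref{eq:Y} and \eqref{eq:xc}, uniformly for $c\in2\mathcal Q$,
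\begin{equation}\label{eq:close}
|y(c)-x(c)|\le C(Y_n+\eps),\qquad |\hat x(c)-x(c)|\le C(Y_n+\sqrt\eps).
\end{equation}
In particular, all these points lie within $C\delta$ of $x^*$.

\medskip\noindent\textbf{Step 1: The average displacement has order $\eps$.}
Comparing the two objectives gives
\[
\eps\psi(\hat x(c))\le V(c)-V_0(c)\le\eps\psi(y(c)).
\]
By \eqref{eq:unif} and Lemma~\ref{lem:reg}, $\psi(x)=\ip{g_1}{x-x^*}+o(|x-x^*|)+o_p(1)$. Together with \eqref{eq:xc} and \eqref{eq:close}, this gives, for small $\delta$,
\[
\big|V(c)-V_0(c)+\eps\ip{H^{-1}g_1}c\big|\le\eps\eta\delta\qquad(c\in\mathcal Q).
\]
Almost everywhere, $\nabla(V-V_0)=\hat x-y$. Integrate its $i$th coordinate between opposite faces of $\mathcal Q$. This shows that $\avg(\hat x_i-y_i)$ is within $\eps\eta$ of $-\eps(H^{-1}g_1)_i$. Hence
\begin{equation}\label{eq:mean}
\avg|\hat x-y|\ge(a_*-\eta)\eps .
\end{equation}

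\medskip\noindent\textbf{Step 2: Decisions away from the kinks contribute little.}
Consider those sets $\{x:f_l(x,\zeta_j)=f_{l'}(x,\zeta_j)\}$ that are hyperplanes. There are at most $mK^2$ of them. Let $\mathcal B$ be the set of $c\in\mathcal Q$ for which $\hat x(c)$ lies on one of them.

If $c\notin\mathcal B$, every scenario has a constant active set near $\hat x(c)$. By (F4) and Lemma~\ref{lem:mass}(c), the scenarios at which only piece $l$ is active have total weight $\PP(\ell=l)+O(\delta)+o_p(1)$. The tied scenarios have total weight $o_p(1)$. Both estimates are uniform in $c$. Since the $\nabla\gamma_l$ are continuous, $\psi$ is $\eta$-Lipschitz near $\hat x(c)$ once $\delta$ is small.

By local optimality, the reference objective then has a subgradient of norm at most $r=\eps\eta$ at $\hat x(c)$. Consequently $\hat x(c)$ is a supergradient of $V_0$ at some $c'$ with $|c'-c|\le r$.

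We now use an averaged bound on the oscillation of supergradients. Estimates of this type appear in \citet{CDM}, and we prove the version needed here. The function
\[
\phi(z)=V_0(c)+\ip{y(c)}z-V_0(c+z)
\]
is convex and nonnegative, and has subgradient $y(c)-\hat x(c)$ at $c'-c$. Moving a distance $r$ along this subgradient gives $r|\hat x(c)-y(c)|\le\max_{|z|\le2r}\phi(z)$. The ball of radius $2r$ lies in the convex hull of the points $\pm he_i$, where $h=2r\sqrt k$. Therefore
\[
r\,|\hat x(c)-y(c)|\le\sum_{i=1}^k\big[2V_0(c)-V_0(c+he_i)-V_0(c-he_i)\big]\qquad(c\notin\mathcal B).
\]
Each bracket is nonnegative for all $c$. Its integral over $c_i\in[-\delta,\delta]$ is at most $h^2$ times the oscillation of $\partial_iV_0$ on $2\mathcal Q$, and this oscillation is at most $C\delta$. So each bracket has average at most $Ch^2$. We conclude that $\avg(|\hat x-y|\one_{\mathcal Q\setminus\mathcal B})\le C\eps\eta$. Choosing $\eta$ small and using \eqref{eq:mean},
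\begin{equation}\label{eq:bad}
\avg\big(|\hat x-y|\one_{\mathcal B}\big)\ge a_*\eps/2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Few hyperplanes force long moves.}
Let $\Delta(c)=|\hat x(c)-x(c)|$ and $t=\beta\sqrt{\eps/m}$, with a constant $\beta>0$ to be chosen. Since $m\eps\to0$, \eqref{eq:close} gives $|y(c)-x(c)|\le t$ on $\mathcal Q$.

If $c\in\mathcal B$ and $\Delta(c)\le t$, then $x(c)$ is within $t$ of one of the hyperplanes and within $C\delta$ of $x^*$. Such points fill a volume of at most $Cmt\delta^{k-1}$. Since $c=-\nabla L(x(c))$ and $\nabla L$ is Lipschitz, the corresponding $c$ form a fraction at most $Cmt/\delta$ of $\mathcal Q$. For these $c$ we have $|\hat x-y|\le2t$. If instead $\Delta(c)>t$, then $|\hat x-y|\le2\Delta\le2\Delta^2/t$. Thus \eqref{eq:bad} implies
\[
\frac{a_*\eps}2\le\frac{Cmt^2}\delta+\frac2t\avg\Delta^2=\frac{C\beta^2\eps}{\delta}+\frac2t\avg\Delta^2 .
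\]
Choose $\beta$ so that $C\beta^2/\delta\le a_*/4$. Then
\[
\avg\Delta^2\ge\frac{a_*\eps t}8=\frac{a_*\beta}8\,\eps^{3/2}m^{-1/2},
\]
and the growth bound in \eqref{eq:xc} completes the proof. \qed

\end{document}
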